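\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\uv}{\boldsymbol\delta}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\Rav}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Resource allocation in open multi-agent systems:
optimal regret of scheduled pairwise exchanges under i.i.d.\ replacements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $n$ agents shares a scalar resource through pairwise exchanges, while uniformly chosen agents are replaced at an average rate of $\rho$ replacements per exchange. We study the smallest achievable dynamical regret per step when the algorithm may select any pair, newcomers inherit the state of their predecessor, and the costs are smooth, strongly convex and i.i.d. Unless the selfish allocation is already optimal, this regret has order $\rho\log^2n$ for $n^{-1+\epsilon}\le\rho\le1-\epsilon$, whereas uniformly sampled pairs give a regret linear in $n$. For fixed $\rho>1$, and under a bounded density assumption, it has order $n$, $n^{1/3}$, $n^{1/5}$, $n^{1/9}$, $n^{1/11},\dots$ on the open intervals separated by the thresholds $\rho=1+1/r$. The lower bounds hold even if the future is known. The upper bounds are achieved by Random Coordinate Descent with a layered sampling rule when $\rho\log n$ is small, and otherwise by a coordinator that knows the cost distribution.
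\end{abstract}

\section{Introduction}
We study how $n$ agents, each with a unit demand and a convex cost $f_i$, can keep their allocation close to the solution of
\begin{equation}\label{eq:RA}
\min_{x\in\R^n_{\ge0}} f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=n
\end{equation}
when the system is \emph{open}, so that agents keep being replaced. Each replacement moves the solution, and the agents can only follow it by exchanging resource two at a time.

Vizuete \emph{et al.}~\cite{source} measured the resulting loss by the dynamical regret. For Random Coordinate Descent (RCD) \cite{necoara} with uniformly sampled pairs, and $\rho$ replacements per update, they bounded the regret per step by $O(\rho n)$. They asked for lower bounds, and whether another algorithm could do better. Both questions concern the same quantity: the loss that openness imposes when the number of exchanges is limited.

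Related works analyze RCD on general graphs with fixed sampling probabilities \cite{rcd}, other optimization schemes in open networks \cite{deplano,doan}, and averaging under random load arrivals \cite{berenbrink}. Limitations valid for all algorithms are known for open average consensus \cite{limits}. In these works the interaction pattern is given rather than optimized. Dynamic fair division \cite{friedman,im} does optimize the number of reallocations, but it keeps every share within a constant factor of a target, which is compatible with a regret linear in $n$.

In this work, the algorithm selects the pair that interacts. We assume that the costs are i.i.d.\ and nondegenerate and, as in \cite{rcd}, that a newcomer inherits the state of the agent it replaces. For fixed $\rho$, the optimal regret per step then has the following order, where the rows with $\rho>1$ need a bounded density assumption.
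\begin{center}
\begin{tabular}{c|c}
replacements per exchange & optimal regret\\\hline
$\rho>2$ & $n$\\
$3/2<\rho<2$ & $n^{1/3}$\\
$4/3<\rho<3/2$ & $n^{1/5}$\\
$5/4<\rho<4/3$ & $n^{1/9}$\\
$\frac{r+1}{r}<\rho<\frac r{r-1}$ & $n^{1/N(r)}$\\
$\rho<1$ & $\log^2n$
\end{tabular}
\end{center}
Here $N(r)$ is the number of odd entries in the first $r$ rows of Pascal's triangle. We also show that $\Theta(\log^2n)$ exchanges per replacement are necessary and sufficient to keep the regret bounded as $n$ grows, where the bound of \cite{source} requires order $n$. RCD achieves this with a new sampling rule that uses no information on the costs. The rates in the table are achieved by a coordinator that knows the cost distribution. The quantity we limit is thus the number of exchanges, not the number of messages.

Several ingredients come from earlier work. The Laplacian pseudoinverse norm was used for open RCD in \cite{rcd}. Our logarithmic lower bound uses a Bernstein inequality from nonlinear approximation \cite{devore}. Repeated cancellation of nearly opposite numbers is the idea of Karmarkar and Karp \cite{kk} and of Wagner \cite{wagner}, and we analyze it by a soft covering argument in the spirit of \cite{cuff}. The counting of transfers through zero-sum groups is classical in debt settlement \cite{verhoeff}.

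\section{Problem formulation}\label{sec:problem}
We write $\norm\cdot$ for the Euclidean norm, $\one$ for the vector of ones, $\uv_i$ for the $i$th basis vector, and $L=\log n$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the cost distribution, on $\alpha,\beta$ below, and on parameters declared fixed. Asymptotic statements are for $n$ large enough. The concentration inequalities we use can be found in \cite{blm}.

\subsection{Open resource allocation problem}
\begin{assumption}[Local costs]\label{ass:cost}
The costs of the initial agents and of the newcomers are drawn independently from a distribution $\mu$ on the $\alpha$-strongly convex and $\beta$-smooth functions $f:\R_{\ge0}\to\R_{\ge0}$ with $f(0)=f'(0)=0$.
\end{assumption}

\begin{assumption}[Events]\label{ass:events}
Independently of the costs and of the other steps, each step is an update with probability $p\in(0,1)$, or the replacement of a uniformly chosen agent with probability $q=1-p$. A newcomer takes over the label and the state of its predecessor.
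\end{assumption}

These two assumptions hold throughout. Let $\kappa=\beta/\alpha$, $\rho=q/p$ and $\Sn=\{x\in\R^n_{\ge0}:\one^\top x=n\}$. An \emph{algorithm} is a random sequence $x^t\in\Sn$, with $x^0=\one$, that changes only at updates, and then in at most two coordinates. It is \emph{causal} if it uses only past and present events and costs, and independent random numbers.

\subsection{Prices and nominal allocations}
For a cost $f$, the function $g=(f')^{-1}$ vanishes at $0$ and has slopes in $[1/\beta,1/\alpha]$. Let $g^t(\lambda)$ be the vector of these functions at time $t$. The solution of \eqref{eq:RA} is $x^{*,t}=g^t(\lambda^t)$, where the price $\lambda^t\in[\alpha,\beta]$ solves $\one^\top g^t(\lambda^t)=n$.

Let $\bar\lambda\in[\alpha,\beta]$ solve $\E_\mu g(\bar\lambda)=1$. The \emph{nominal allocation} of an agent is $Y=g(\bar\lambda)\in[1/\kappa,\kappa]$. We set $y^t=g^t(\bar\lambda)$ and $S^t=n-\one^\top y^t$, so that
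\begin{equation}\label{eq:S}
\E(S^t)^2\le n\kappa^2/4,\qquad|\lambda^t-\bar\lambda|\le\beta|S^t|/n .
\end{equation}
If $Y=1$ almost surely, the selfish allocation $\one$ is always optimal. Otherwise we call $\mu$ \emph{nondegenerate}. The results for $\rho>1$ need more.

\begin{assumption}[Density]\label{ass:density}
$Y$ has a density $\varphi$ bounded by a constant $D$.
\end{assumption}

This holds, for instance, for quadratic costs $\phi x^2$ with $\phi$ uniform on $[\alpha/2,\beta/2]$ and $\alpha<\beta$.

\subsection{Performance metric}
As in \cite{source}, let $C_t=f^t(x^t)-f^t(x^{*,t})$ and $\mathrm{Reg}_T=\sum_{t=1}^TC_t$. We study the regret per step
\[
\Rav=\limsup_{T\to\infty}\E\,\mathrm{Reg}_T/T
\]
and its infimum $\Rav_n^*(\rho)$ over causal algorithms. The following lemma lets us work with a frozen price.

\begin{lemma}\label{lem:price}
Let $z=g^t(\lambda)$ with $\lambda\in[\alpha,\beta]$, and let $s\le t$. Then
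\begin{gather}
\tfrac\alpha2\norm{x^t-x^{*,t}}^2\le C_t\le\tfrac\beta2\norm{x^t-z}^2,\label{eq:sandwich}\\
\norm{x^t-z}^2\le\tfrac4\alpha C_t+\tfrac{2\kappa}n(n-\one^\top z)^2,\label{eq:reverse}\\
\E\big(n-\one^\top g^t(\lambda^s)\big)^2\le\kappa^4q(t-s).\label{eq:stale}
\end{gather}
\end{lemma}
\begin{proof}
The first inequality is strong convexity. For the second, note that $\nabla f^t(z)=\lambda\one$, so the tangent plane of $f^t$ at $z$ is constant on $\Sn$. Its value is at most $f^t(x^{*,t})$, and smoothness concludes.

The entries of $x^{*,t}-z$ have a common sign and are within a factor $\kappa$ of each other. Hence $\norm{x^{*,t}-z}^2\le\kappa(n-\one^\top z)^2/n$, which gives \eqref{eq:reverse}.

Changing one cost moves the price by at most $\beta\kappa/n$. Given the set $I$ of labels replaced in $(s,t]$ and the costs outside $I$, the prices $\lambda^s$ and $\lambda^t$ are i.i.d. The Efron--Stein inequality gives $\E(\lambda^t-\lambda^s)^2\le(\beta\kappa/n)^2\,\E|I|$. Since $\E|I|\le q(t-s)$ and $\one^\top g^t$ is $(n/\alpha)$-Lipschitz, \eqref{eq:stale} follows.
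\end{proof}

\subsection{Objective and main result}
Define the nondecreasing sequence $N(0)=0$, $N(1)=1$,
\begin{equation}\label{eq:N}
N(r)=2N(\lfloor r/2\rfloor)+N(\lceil r/2\rceil).
\end{equation}
Its values $1,3,5,9,11,15,\dots$ count odd binomial coefficients \cite{harborth}, but we only use \eqref{eq:N}. Our goal is the following result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:cost} and \ref{ass:events} hold.

(a) If $\mu$ is nondegenerate and $\epsilon\in(0,1)$ is fixed, then, uniformly for $n^{-1+\epsilon}\le\rho\le1-\epsilon$,
\[
\Rav^*_n(\rho)\asymp\rho\log^2n .
\]

(b) If Assumption~\ref{ass:density} holds, and $\rho$ and the integer $r\ge1$ are fixed with $\frac{r-1}r<\frac1\rho<\frac r{r+1}$, then
\[
\Rav^*_n(\rho)\asymp n^{1/N(r)} .
\]

Both lower bounds also hold for noncausal algorithms.
\end{theorem}

Part (a) combines Theorems~\ref{thm:rcd}, \ref{thm:buffer} and \ref{thm:lowlog}. Part (b) combines Theorems~\ref{thm:group} and \ref{thm:lowpoly}.

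Besides the i.i.d.\ costs, our setting differs from that of \cite{source} in the choice of the pairs and in the replacement rule. Undoing either change makes the regret linear.

\begin{proposition}\label{prop:model}
Fix $\rho$ and let Assumption~\ref{ass:density} hold. Every causal algorithm has $\Rav\gtrsim n$ if (i) the pairs are sampled uniformly and independently, or (ii) newcomers start at $1$ and each departure changes all other states to $(1-\frac1n)x_i+\frac1nx_{out}$, as in \cite{source}.
\end{proposition}
\begin{proof}
Let $e^t=x^t-y^t$. By \eqref{eq:S} and \eqref{eq:reverse}, it suffices to show that $\E\norm{e^t}^2\gtrsim n$ on average.

(i) With probability tending to $\rho/(\rho+2)$ as $t\to\infty$, the last event involving label $i$ is a replacement. In that case $y_i^t$ is independent of $x_i^t$, and the mean of $(e_i^t)^2$ is at least $\operatorname{Var}Y$.

(ii) Between times $s$ and $t=s+\lfloor n/8\rfloor$, at least $3n/4$ labels take part in no event. Their states undergo a common map $x\mapsto\theta x+c$, where $\theta\to e^{-q/8}$ in probability. For these labels $e_i^t-\theta e_i^s=c-(1-\theta)y_i^s$. With probability tending to one, no interval of length $1/(4D)$ contains $n/2$ of the $y_i^s$. Hence $\E\norm{e^t}^2+\E\norm{e^s}^2\gtrsim n$.
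\end{proof}

\section{Upper bounds on the dynamical regret}

\subsection{Layered Random Coordinate Descent}
Let $n\ge3$, and let $J$ satisfy $2^{J+1}-1\le n<2^{J+2}-1$. Arrange the agents in layers $0,\dots,J$ of sizes $n_j=2^j$ for $j<J$ and $n_J=n-2^J+1$. Note that $2\le n_{j+1}/n_j\le6$ and $J\le\min(\log_2n,\sqrt n)$.

At an update, draw $j$ uniformly in $\{0,\dots,J-1\}$, then $i$ and $i'$ uniformly in layers $j$ and $j+1$, and apply the RCD step
\[
x^+=x-\tfrac1{17\beta}\big(f_i'(x_i)-f_{i'}'(x_{i'})\big)(\uv_i-\uv_{i'}).
\]
This preserves $\Sn$ because $0\le f_i'(x_i)\le\beta x_i$. When an agent of layer $k$ leaves, a uniformly chosen agent of each layer $j<k$ moves to layer $j+1$, and the newcomer enters layer $0$. These moves are simultaneous and transfer no resource.

In this subsection we index vectors by positions in the layers, with position $1$ forming layer $0$. For a vector $e$, let $e_{[j]}$ be its restriction to layer $j$, let $\bar e_j$ be the mean of $e_{[j]}$, and let $F_j(e)$ be the sum of $e$ over layers $0,\dots,j$. Let $\mathcal L=\E[(\uv_i-\uv_{i'})(\uv_i-\uv_{i'})^\top]$ and $V(e)=e^\top\mathcal L^\dagger e$. If $\one^\top e=0$, then
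\begin{equation}\label{eq:V}
V(e)=J\sum_{j<J}F_j(e)^2+\sum_{j\le J}w_j\norm{e_{[j]}-\bar e_j\one}^2,
\end{equation}
where $w_j=Jn_j/2$ for $0<j<J$ and $w_j=Jn_j$ otherwise. Indeed, $\mathcal L$ multiplies zero-sum vectors supported on layer $j$ by $1/w_j$. On vectors that are constant on layers, it acts as a path of $J$ edges of conductance $1/J$. In particular, $V(e)\le2Jn\norm e^2$.

Fix a time $s$. For $t\ge s$, let $d=x^t-g^t(\lambda^s)$, let $\bar d$ be its mean, and let $e=d-\bar d\one$. Let also $\zeta=\frac1n\one^\top g^t(\lambda^s)-\E_\mu g(\lambda^s)$, and let $\Delta V$ be the change of $V(e)$ at the next step.

\begin{proposition}\label{prop:drift}
Conditionally on the past, an update $U$ and a replacement $R$ satisfy
\begin{align}
\E[\Delta V\mid U]&\le-\tfrac1{34\kappa}\norm d^2+n\bar d^2,\label{eq:dU}\\
\E[\Delta V\mid R]&\le31J\norm d^2+4Jn\zeta^2+4\kappa^2J^2.\label{eq:dR}
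\end{align}
\end{proposition}
\begin{proof}
\emph{Updates.} Let $G=\nabla f^t(x^t)-\lambda^s\one$. Then $\ip Gd\ge\max(\norm G^2/\beta,\alpha\norm d^2)$. By \eqref{eq:V}, $V(\uv_i-\uv_{i'})\le J(n_j+n_{j+1})$. Thus $\E[V(\uv_i-\uv_{i'})(G_i-G_{i'})^2]$ is at most
\[
2\sum_{j<J}(n_j+n_{j+1})\Big(\frac{\norm{G_{[j]}}^2}{n_j}+\frac{\norm{G_{[j+1]}}^2}{n_{j+1}}\Big)\le17\norm G^2 .
\]
Since $2\bar d\ip G\one\le\norm G^2/(2\beta)+2\beta n\bar d^2$, we obtain
\begin{align*}
17\beta\,\E[\Delta V\mid U]&\le-2\ip Ge+\norm G^2/\beta\\
&\le-\tfrac12\ip Gd+2\beta n\bar d^2,
\end{align*}
which gives \eqref{eq:dU}.

\emph{Replacements.} Let $\ell$ be the position of the leaving agent and $k$ its layer. Let $i_j$ be independent uniform positions in the layers, those with $j<k$ being the ones that move. Then $e^+=e'+\xi a$, where $e'$ is the permuted vector, $a=\uv_1-\one/n$, and $\xi=g_{out}(\lambda^s)-g_{in}(\lambda^s)$. We have $|\xi|\le\kappa$, $\E\xi=\zeta$ and
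\[
F_j(e')=F_j(e)+1_{j<k}(e_\ell-e_{i_j}).
\]

We first compare $V(e')$ with $V(e)$. We have $\E[1_{j<k}e_\ell]=-F_j(e)/n$ and $|\E[1_{j<k}e_{i_j}]|\le|\bar e_j|$. Moreover,
\[
\sum_{j<J}|F_j(e)\bar e_j|\le\sum_{i\le j<J}2^{\frac{i-j}2}\norm{e_{[i]}}\norm{e_{[j]}}\le\tfrac72\norm e^2
\]
and $\sum_{j<J}\E(e_\ell-e_{i_j})^2\le4\norm e^2$. The first term of \eqref{eq:V} therefore grows by at most $11J\norm e^2$ in expectation. In the second term, layer $0$ contributes nothing. The contribution of layer $j\ge1$ grows by at most $Jn_j(e_{i_{j-1}}-\bar e_j)^2$, whose mean is at most $J(12\norm{e_{[j-1]}}^2+2\norm{e_{[j]}}^2)$. Altogether, $\E V(e')\le V(e)+25J\norm e^2$.

Next, $a$ is constant on layers and $F_j(a)\in[0,1]$, so $\xi^2V(a)\le\kappa^2J^2$. We also have $\sum_{j<J}|F_j(e)|\le\frac72\sqrt n\norm e$ and $\sum_{j<J}\E|e_\ell-e_{i_j}|\le\frac52\norm e$. Hence the cross term satisfies
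\begin{align*}
2J\sum_{j<J}F_j(a)\E[\xi F_j(e')]&\le J(7\sqrt n|\zeta|+5\kappa)\norm e\\
&\le J(6\norm e^2+\tfrac72n\zeta^2+\tfrac52\kappa^2).
\end{align*}
Adding these bounds and using $\norm e\le\norm d$ gives \eqref{eq:dR}.
\end{proof}

\begin{theorem}\label{thm:rcd}
If $\rho\le1/(2108\kappa J)$, layered RCD satisfies
\[
\Rav\le68\beta\kappa^5\rho\,(8J^2+273\kappa^2J)=O(\rho\log^2n).
\]
\end{theorem}
\begin{proof}
As a function of the price, $\zeta$ is $(1/\alpha)$-Lipschitz and equals $-S^t/n$ at $\bar\lambda$. By \eqref{eq:S}, $n\E\zeta^2\le\kappa^4$. The condition on $\rho$ means that $31Jq\le p/(68\kappa)$.

Let $W=\lceil272\kappa^2Jn/p\rceil$. For $s\le t<s+W$, Proposition~\ref{prop:drift}, \eqref{eq:sandwich} and \eqref{eq:stale} give
\[
\E\Delta V\le-\tfrac p{34\kappa\beta}\E C_t+q\kappa^4(W/n+8J^2).
\]
At time $s$ we have $e=x^s-x^{*,s}$, so $V(e)\le4JnC_s/\alpha$. Summing over $t$ yields
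\[
\frac1W\sum_{t=s}^{s+W-1}\E C_t\le\tfrac12\E C_s+34\beta\kappa^5\rho\,(W/n+8J^2).
\]
Now average over $s$. Since $C_t$ is bounded, the upper limit of the left side is $\Rav$, and that of the first term on the right is $\Rav/2$. The claim follows from $W/n\le273\kappa^2J$.
\end{proof}

The factor $J^2$ is an effective resistance. A perturbation crosses $J$ links in series, each of which receives a fraction $1/J$ of the updates. With uniform sampling, the corresponding resistance has order $n$. We have not optimized the constants or the dependence on $\kappa$.

\subsection{More than one exchange per replacement}
We now use a coordinator that knows $\mu$ and learns the nominal allocation of each agent. Time is divided into \emph{rounds}, and round $k$ ends with the $kB$th replacement. Let $y^{(k)}$ and $S_k$ be the values of $y^t$ and $S^t$ at that time. The number $U_k$ of updates in round $k$ is a sum of $B$ independent geometric variables of mean $1/\rho$.

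A \emph{transfer} is a vector $c(\uv_i-\uv_j)$. For $x,z\in\Sn$, let $\dist(x,z)<n$ be the least number of transfers that sum to $z-x$. A zero-sum vector with $s$ nonzero entries is a sum of at most $s$ transfers.

\begin{lemma}\label{lem:pursuit}
Let the targets $z^k\in\Sn\cap[0,2\kappa]^n$ be known at the end of round $k$. Suppose that, for all large $k$, $\E\norm{z^k-y^{(k)}}^2\le M$ and
\[
\Prob\big(\dist(z^{k-1},z^k)\ge U_{k+1}\big)=O(n^{-3}).
\]
Then some causal algorithm has $\Rav\lesssim M+B$.
\end{lemma}
\begin{proof}
By considering the connected components of a set of transfers, we see that $n-\dist(x,z)$ is the largest number of parts in a partition of the labels into sets on which $z-x$ sums to zero. If $x\ne z$, some part of an optimal partition contains labels with $x_i>z_i$ and $x_j<z_j$. Move resource from $i$ to $j$ until one of them reaches its target. This splits off a new part, so it lowers the distance. Each state only moves towards its target.

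Apply this rule with target $z^k$ during round $k+1$. All states stay in $[0,2\kappa]$. The distance $Q_k<n$ left at the end of that round satisfies
\[
Q_k\le\big(Q_{k-1}+\dist(z^{k-1},z^k)-U_{k+1}\big)^+ .
\]
A union bound over the last $n$ rounds gives $\Prob(Q_{k-1}>0)=O(n^{-2})$ for large $k$. If $Q_{k-1}=0$, every $x_i^t$ lies between $z_i^{k-1}$ and $z_i^k$ during round $k+1$. By \eqref{eq:sandwich}, throughout that round,
\[
C_t\lesssim\sum_{j=k-1}^k\norm{z^j-y^{(j)}}^2+B+n1_{Q_{k-1}>0}.
\]
The right side has mean $O(M+B)$. It is independent of the length of the round, whose mean is $B/q$. Finally, $C_t$ is bounded, and the first $T$ steps lie in the first $\lceil2qT/B\rceil$ rounds with probability tending to one as $T\to\infty$.
\end{proof}

The vector $y^{(k)}$ misses the budget by $S_k$, and this amount must be placed somewhere. A \emph{register of height $h$} is an ordered list of labels. It stores a number $X$ by assigning $h\operatorname{sgn}X$ to its first $\lfloor|X|/h\rfloor$ labels, the remainder to the next label, and zero to the others. This uses at most $|X|/h+1$ labels and has squared norm at most $h|X|$. Changing $X$ to $X'$ alters at most $|X-X'|/h+2$ labels.

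\begin{lemma}\label{lem:buffer}
Let $L^{-1/2}\lesssim h\le1$. There are vectors $u^k$ with $\norm{u^k}_\infty\le h$, known at the end of round $k$ and supported on a fixed set of $o(n)$ labels, such that for all large $k$:

(i) $\E\norm{u^k}^2\lesssim h(L\sqrt B+L^{3/2})$;

(ii) with probability $1-O(n^{-3})$, $\one^\top u^k=S_k$ and $u^k-u^{k-1}$ has $O(L\sqrt B/h)$ nonzero entries.
\end{lemma}
\begin{proof}
Choose $H$ with $4^H\asymp n/L^3$. For $0\le j\le H$, let $A_j$ be the average of $S_k,\dots,S_{k-4^j+1}$, and let $A_{H+1}=0$. Store the numbers $A_j-A_{j+1}$, whose sum is $S_k$, in disjoint registers of heights $h2^{-j}$. This defines $u^k$, except that we set $u^k=0$ if $k<4^H$ or if $|S_{k-i}|>2\kappa\sqrt{nL}$ for some $i<4^H$. By Hoeffding's inequality, the latter event has probability $O(n^{-7})$. The registers need $O(2^H\sqrt{nL}/h)=o(n)$ labels.

Condition on the sequence of replaced labels. Then $S_k-S_{k-i}$ is a combination of the independent variables $Y_a-1$, indexed by the agents $a$. Its coefficients lie in $\{0,\pm1\}$, and at most $2iB$ of them are nonzero. Hence $\E|A_j-A_{j+1}|\lesssim2^j\sqrt B$ for $j<H$. Together with $\E|A_H|\lesssim\sqrt n$, this gives (i).

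In one round $A_j$ changes by $4^{-j}(S_k-S_{k-4^j})$. Outside the exceptional events, the number of altered labels is thus at most
\[
\frac2h\sum_{j=0}^H2^{-j}|S_k-S_{k-4^j}|+2(H+1).
\]
Replace the absolute values by any fixed signs. The sum becomes a combination of the $Y_a-1$ whose squared coefficients add up to at most
\[
2B\sum_{i,j\le H}2^{-i-j}4^{\min(i,j)}\le6B(H+1).
\]
By Hoeffding's inequality, it is $O(L\sqrt B)$ with probability at least $1-n^{-4}$. A union bound over the $2^{H+1}\le n$ choices of signs gives (ii).
\end{proof}

\begin{theorem}\label{thm:buffer}
Fix $c,\epsilon\in(0,1)$. Uniformly for $c/L\le\rho\le1-\epsilon$, we have $\Rav_n^*(\rho)\lesssim\rho L^2$.
\end{theorem}
\begin{proof}
Let $B=\lceil K\rho L^2\rceil$ for a large constant $K$, and let $h=\sqrt\rho/\kappa$. The entries of $y^{(k)}+u^k$ lie in $[0,2\kappa]$. Let $z^k$ be this vector if it sums to $n$, and $\one$ otherwise. With probability $1-O(n^{-3})$,
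\begin{align*}
\dist(z^{k-1},z^k)&\le B+O(L\sqrt{B/\rho})\\
&\le\big(1-\epsilon+O(K^{-1/2})\big)B/\rho .
\end{align*}
By Chernoff's bound, $U_{k+1}>(1-\epsilon/2)B/\rho$ except with probability at most $e^{-\epsilon^2B/24}$. Since $B\ge KcL$, Lemma~\ref{lem:pursuit} applies for $K$ large. It gives $\Rav\lesssim B+\sqrt\rho\,(L\sqrt B+L^{3/2})\lesssim\rho L^2$.
\end{proof}

\subsection{Fewer exchanges than replacements}
When $\rho>1$, there are too few exchanges to give each newcomer its own. However, $r$ newcomers whose imbalances nearly cancel can be corrected with $r-1$ exchanges. We form such groups in stages. A partial group with a small total imbalance is cheap to keep, so it can wait a long time for a good match.

\begin{theorem}\label{thm:group}
Let Assumption~\ref{ass:density} hold, and fix $r\ge1$ and $\rho$ with $1/\rho>(r-1)/r$. Then $\Rav_n^*(\rho)\lesssim n^{1/N(r)}$.
\end{theorem}
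\begin{proof}
For $r=1$, the selfish allocation has $C_t\le\beta n/2$. Let $r\ge2$ and $m=n^{1/N(r)}$. Fix $0<\gamma<1/(2r)$ such that
\begin{equation}\label{eq:slack}
(r-1)/r+(2r+9)\gamma<1/\rho .
\end{equation}
Distances between laws are in total variation. Let $\nu$ be the law of the difference of two independent copies of $Y$. We build an ideal process in which the cancellations occur by construction, and then couple it with the actual replacements.

\emph{Step 1: the shape of a group.} Let $\mathcal T_1$ be a single node. Obtain $\mathcal T_s$ by attaching the root of $\mathcal T_{\lfloor s/2\rfloor}$ as the last child of the root of $\mathcal T_{\lceil s/2\rceil}$. For a node $v$ of $\mathcal T_r$ whose subtree has $s$ nodes, let $N_v=N(s)$. If $v$ has children $v_1,\dots,v_l$, then $v_1$ is a leaf, and \eqref{eq:N} gives
\begin{equation}\label{eq:tree}
N_v=1+2\sum_{i\le l}N_{v_i},\qquad N_{v_j}\le1+2\sum_{i<j}N_{v_i}.
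\end{equation}

\emph{Step 2: types.} There are constants $\eta>0$, $K\in\mathbb N$ and $c_{v,\theta}$, for leaves $v$ and \emph{types} $\theta\in\{1,\dots,K\}$, with the following property. Draw $\theta$ uniformly, and then draw the $w_v$ independently and uniformly within $\eta$ of $c_{v,\theta}$. Then each $w_v$ has a law within $\gamma$ of $\nu$. So does $-\sum w_v$, where the sum is over the leaf children of any one internal node.

To see this, for each internal node take fresh independent copies $Y_0,Y_1,\dots$ of $Y$, and give its leaf children the centers $Y_0-Y_1,Y_1-Y_2,\dots$. Each center has law $\nu$, and so does the negative of their sum. Since $\nu$ has a density, noise of small width $\eta$ changes these laws by at most $\gamma/2$. Now approximate the joint law of the centers weakly by a uniform law on $K$ points. After convolution with the noise, this approximation holds in total variation.

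Set $\Lambda=r2^r/\gamma^2$, $b=K\lceil2\Lambda m/\gamma\rceil$, $B=rb$, and
\[
\eta_v=\eta\,m^{-(N_v-1)/2}.
\]
Thus $\eta_v=\eta$ at leaves and $\eta_v\le\eta/m$ at internal nodes.

\emph{Step 3: the ideal process.} Each leaf has $K$ initially empty \emph{pools}, one per type. Each internal node $v$ other than the root has one pool. It starts with $\lceil\Lambda m^{N_v}\rceil$ independent \emph{entries}, uniform on $[-\eta_v,\eta_v]$.

A round has one phase of $b$ steps for each node, with children treated before their parents. In a phase, the types of the steps are drawn without replacement from an urn with $b/K$ copies of each type. A step of type $\theta$ at node $v$ produces a number $\tilde\xi$ as follows.
\begin{itemize}
\item If $v$ is a leaf, create an entry $w$ uniformly within $\eta$ of $c_{v,\theta}$, add it to the pool $(v,\theta)$, and set $\tilde\xi=w$.
\item Otherwise, remove a uniformly chosen entry $w_i$ from the pool of each child $v_i$, using the pool of type $\theta$ for leaves. Create an entry $w$ uniformly in $[-\eta_v,\eta_v]$ and set $\tilde\xi=w-\sum_iw_i$. Add $w$ to the pool of $v$, or declare it \emph{final} if $v$ is the root.
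\end{itemize}
The leaf pools are empty at the end of each round, and the other pools never fall below their initial sizes. Removals do not depend on values. Hence, given the types and the removal choices, the entries in the pools are independent and uniform on their intervals.

\emph{Step 4: the law of $\tilde\xi$.} Consider a step outside the last fraction $\gamma$ of its phase. We claim that, with probability $1-e^{-\Omega(m)}$, the law of $\tilde\xi$ given the ideal past is within $4\gamma$ of $\nu$.

By Hoeffding's inequality for sampling without replacement, with probability $1-e^{-\Omega(m)}$ all type frequencies in the urn lie in $[(1-\gamma)/K,(1+\gamma)/K]$. By Step 2, this proves the claim at leaves.

Now let $v$ be internal, and fix $\theta$. On the same event, the relevant pools have sizes $M_i\ge\Lambda m^{N_{v_i}}$. Let $\hat\psi$ be the density of $\tilde\xi$ given their entries, and let $\psi$ be its mean over these entries. The function $\hat\psi$ is an average over the $\prod_iM_i$ possible choices of entries. We expand its variance according to the set $A$ of pools in which two choices agree:
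\[
\E\norm{\hat\psi-\psi}_{L^2}^2\le\sum_{A\ne\emptyset}\frac{\norm{\psi_A}^2_{L^2}}{\prod_{i\in A}M_i}.
\]
Here $\psi_A$ is the unconditional density of $w-\sum_{i\notin A}w_i$. Let $j\le l+1$ be the first index outside $A$, with $v_{l+1}=v$. Then $\norm{\psi_A}_{L^2}^2\le\sup\psi_A\le1/(2\eta_{v_j})$. Moreover, \eqref{eq:tree} gives
\[
\prod_{i\in A}M_i\ge\Lambda m^{\sum_{i<j}N_{v_i}}\ge\Lambda\eta/\eta_{v_j}.
\]
Each term of the sum is thus at most $1/(2\eta\Lambda)$. Both $\hat\psi$ and $\psi$ are supported in one interval of length $2r\eta$, so $\E\norm{\hat\psi-\psi}_{L^1}\le\sqrt{r2^r/\Lambda}=\gamma$.

Changing one entry of pool $i$ changes this norm by at most $2/M_i$. By the bounded differences inequality, the norm is at most $2\gamma$ for all $\theta$, with probability $1-e^{-\Omega(m)}$. Finally, entries of internal nodes are $O(1/m)$, so by Step 2 the average of $\psi$ over $\theta$ is within $\gamma+o(1)$ of $\nu$. The three errors add up to at most $4\gamma$, which proves the claim.

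\emph{Step 5: coupling.} The coordinator runs one ideal step per replacement. In its records, every entry is \emph{carried} by a label. Each label carries at most one pool entry and at most one final entry. The pools contain $o(n)$ entries in total, because $N_v<N(r)$ below the root. The initial entries are placed on distinct labels.

Suppose that label $\ell$ is replaced. If it carries a pool entry, relocate that entry to a label that carries no pool entry. Delete its final entry $w_{out}$, taken to be $0$ if there is none, and let
\[
\xi=Y_{out}+w_{out}-Y_{in}.
\]
Given $\xi$, draw $\tilde\xi$ from a maximal coupling of the conditional laws of $\xi$ and $\tilde\xi$. Then draw the ideal step conditionally on $\tilde\xi$ and the ideal past, and let $\ell$ carry the new entry. This procedure is causal, and the ideal process has exactly the law of Step 3.

Final entries are uniformly $o(1)$. Hence the density of $\xi$ given the past is within $o(1)$ in $L^1$ of $\frac1n\sum_i\varphi(y_i-\cdot)$. The $y_i$ are i.i.d., and $\varphi$ is bounded with bounded support, so this average has expected distance $O(n^{-1/2})$ from $\nu$. By the bounded differences inequality, the law of $\xi$ given the past is within $\gamma$ of $\nu$ with probability $1-e^{-\Omega(n)}$.

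Outside these exceptional events, a mismatch $\tilde\xi\ne\xi$ has conditional probability at most $5\gamma$ at the steps covered by Step 4. A relocation always has conditional probability $o(1)$. By Azuma's inequality, with probability $1-e^{-\Omega(m)}$ a round has at most $7\gamma B$ mismatches and relocations in total.

\emph{Step 6: targets.} Let $a_i$ be the sum of the entries carried by label $i$. A relocation changes $y+a$ by one transfer. The rest of a step changes it by
\begin{equation}\label{eq:step}
(\tilde\xi-\xi)\uv_\ell+\sum\nolimits_iw_i(\uv_\ell-\uv_{\ell_i}),
\end{equation}
where $\ell_i$ carried the removed entry $w_i$. Since $\mathcal T_r$ has $r-1$ edges, the sums in \eqref{eq:step} contribute $(r-1)b$ transfers per round.

For each internal node $v$, store the negative of the sum of its current entries in a register of height $\eta_v/\gamma$. The number of these entries is at most $n$, and it is $O(m^{N_v})$. The register therefore needs at most $\gamma n+1$ labels and has squared norm $O(m^{N_v}\eta_v^2)=O(m)$. It changes in at most $2\gamma B+2$ labels per round. Place these registers on disjoint sets of labels, and let $a'$ be the vector they form.

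At the end of a round no leaf entry remains. Hence $\one^\top(a+a')=0$, $\norm{a+a'}_\infty=o(1)$ and $\norm{a+a'}^2=O(m)$. Take $u^k$ from Lemma~\ref{lem:buffer} with $h=1/(2\kappa)$. Let $z^k=y^{(k)}+a+a'+u^k$ if this vector sums to $n$, and $z^k=\one$ otherwise. Then $z^k\in\Sn\cap[0,2\kappa]^n$ and $\E\norm{z^k-y^{(k)}}^2\lesssim m$.

With probability $1-O(n^{-3})$, the vector $z^k-z^{k-1}$ is the sum of the transfers above and of a zero-sum vector supported on the mismatches and the altered register labels, and
\[
\dist(z^{k-1},z^k)\le\Big(\frac{r-1}r+(2r+8)\gamma\Big)B .
\]
By \eqref{eq:slack}, $U_{k+1}$ exceeds this with probability $1-e^{-\Omega(m)}$. Lemma~\ref{lem:pursuit} gives $\Rav\lesssim m$.
\end{proof}

\section{Lower bounds on the dynamical regret}
No argument in this section uses causality.

\subsection{The logarithmic bound}
The total imbalance fluctuates on about $\log(qn)$ time scales. We show that all of them must be paid for.

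\begin{theorem}\label{thm:lowlog}
If $\mu$ is nondegenerate, there are constants $c,K>0$, depending only on $\alpha,\beta,\mu$, such that every algorithm has $\Rav\ge c\,q\log^2(qn)$ whenever $qn\ge K$.
\end{theorem}
\begin{proof}
Let $W$ be the power of two in $(n/4,n/2]$, and consider the window $s<t\le s+W$. Let $d^t=x^t-g^t(\lambda^s)$ and $Z(t)=\one^\top d^t$. The function $Z$ does not depend on the algorithm.

For a dyadic subinterval $I$ of the window with $|I|\ge2$, let $\chi_I$ be the Haar function, equal to $|I|^{-1/2}$ on the first half of $I$ and to $-|I|^{-1/2}$ on the second. We bound the seminorm $|Z|_*=\sum_I|\ip Z{\chi_I}|$ from both sides.

The indicator of an interval of length $a$ has at most two nonzero coefficients at the scale $|I|=2^j$. Each is at most $\min(2^{j/2},a2^{-j/2})$ in absolute value, so the indicator has seminorm at most $14\sqrt a$. Constants have seminorm zero. At most two coordinates of $d^t$ change per step, so the nonconstant coordinates consist of at most $4W$ constant pieces in total. The Cauchy--Schwarz inequality over these pieces gives
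\begin{equation}\label{eq:bernstein}
|Z|_*\le28\sqrt W\Big(\sum\nolimits_t\norm{d^t}^2\Big)^{1/2}.
\end{equation}

For the other direction, let $\omega(\lambda)=\E|g(\lambda)-\tilde g(\lambda)|$, where $g$ and $\tilde g$ come from independent costs. This function is $(1/\alpha)$-Lipschitz and $\omega(\bar\lambda)>0$. By \eqref{eq:S}, $\E\omega(\lambda^s)\ge\omega(\bar\lambda)/2$ when $K$ is large.

Condition on the costs at time $s$ and on all event types and replaced labels. Then
\[
\ip Z{\chi_I}=\text{const}-\sum\nolimits_aw_ag_a(\lambda^s),
\]
where $a$ ranges over the newcomers, whose costs are independent, and $w_a$ is the sum of $\chi_I$ over the stay of $a$. By symmetrization and the inequalities of Jensen and Khintchine, the conditional mean of $|\ip Z{\chi_I}|$ is at least $\omega(\lambda^s)\norm w/(2\sqrt3)$.

Suppose that $b=q|I|/4\ge1$. Let $X$ count the agents that arrive in the second quarter of $I$ and stay until its end. Each of them has $|w_a|\ge\sqrt{|I|}/4$. We have $\E X\ge b(1-q/n)^{n/2}\ge b/2$. Also $\E X^2\le2b^2$, since $X$ is at most a binomial variable of mean $b$. H\"older's inequality gives
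\[
\E\sqrt X\ge(\E X)^{3/2}(\E X^2)^{-1/2}\ge\sqrt b/4 .
\]
Since $w$ is independent of $\lambda^s$, we obtain $\E|\ip Z{\chi_I}|\gtrsim\sqrt q\,|I|$.

Summing over all $I$ with $|I|\ge4/q$ yields $\E|Z|_*\gtrsim\sqrt q\,W\log(qn)$. By \eqref{eq:bernstein} and Jensen's inequality,
\[
\frac1W\sum\nolimits_t\E\norm{d^t}^2\gtrsim q\log^2(qn).
\]
By \eqref{eq:reverse} and \eqref{eq:stale}, $\E\norm{d^t}^2\le\frac4\alpha\E C_t+\kappa^5q$. The last term is negligible for $K$ large, and $s$ is arbitrary.
\end{proof}

\begin{cor}
Let $\mu$ be nondegenerate. Then $\Rav_n^*(\rho_n)$ stays bounded as $n\to\infty$ if and only if $\rho_n=O(1/\log^2n)$. In that case layered RCD keeps the regret per step bounded.
\end{cor}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:rcd}. For necessity, either $q<n^{-1/2}$, or Theorem~\ref{thm:lowlog} gives $q\log^2n=O(1)$.
\end{proof}

\subsection{The polynomial bounds}
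We now show that no way of grouping newcomers improves on the order in Theorem~\ref{thm:group}. We need a known extremal property of \eqref{eq:N}, which we prove for completeness.

\begin{lemma}\label{lem:N}
If $0\le a\le b$, then $2N(a)+N(b)\le N(a+b)$.
\end{lemma}
\begin{proof}
We use induction on $a+b$. The cases $a=0$ and $a=b$ are clear. Otherwise, let $a_0\le a_1\le b_0\le b_1$ be the rounded halves of $a$ and $b$. The left side equals
\[
2[2N(a_0)+N(b_0)]+[2N(a_1)+N(b_1)].
\]
If $a$ or $b$ is even, this is at most $2N(a_0+b_0)+N(a_1+b_1)=N(a+b)$. If both are odd, exchange $a_0$ and $a_1$. This does not decrease the expression, and the result is at most $3N(\frac{a+b}2)=N(a+b)$.
\end{proof}

\begin{theorem}\label{thm:lowpoly}
Let Assumption~\ref{ass:density} hold, and fix $r\ge1$ and $\rho>1+1/r$. Every algorithm has $\Rav\gtrsim n^{1/N(r)}$.
\end{theorem}
\begin{proof}
Fix $\gamma,c\in(0,1)$ with $q(1-\gamma)-p\frac{r+1}r\ge3rc$. Let $W=\lfloor\gamma n\rfloor$ and $e^t=x^t-y^t$. For a window $s<t\le s+W$, set
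\[
m=\frac rc\Big(1+\E\Big[\norm{e^s}^2+\norm{e^{s+W}}^2+\frac1W\sum_t\norm{e^t}^2\Big]\Big).
\]
We show that $m^{N(r)}\gtrsim W$ for every $s$. Averaging over $s$ and using \eqref{eq:S} and \eqref{eq:reverse} then proves the theorem.

\emph{Step 1: many groups are small.} Join two labels if they exchange resource in the window. Call a label \emph{simple} if it is replaced exactly once in the window. The expected number of simple labels is at least $qW(1-\gamma)$. Call a connected component \emph{small} if it has at most $r$ labels, all of them simple. In any other component, the number of simple labels is at most $\frac{r+1}r$ times the number of edges. The expected number of edges is at most $pW$, so the expected number of small components is at least $3cW$.

Let $e^t(\mathcal K)$ be the sum of $e^t$ over a component $\mathcal K$. Call a small component \emph{cheap} if
\[
We^s(\mathcal K)^2+We^{s+W}(\mathcal K)^2+\sum\nolimits_te^t(\mathcal K)^2\le m .
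\]
By the Cauchy--Schwarz inequality, the left sides add up to at most $cWm$ in expectation over the small components. Hence the expected number of cheap components is at least $2cW$.

\emph{Step 2: cheap groups need cancellations.} For a replacement at time $t$, let $\xi_t=Y_{out}-Y_{in}$. Let $t_1<\dots<t_h$ be the replacement times of a cheap component $\mathcal K$. Define its gaps by $\Delta_j=t_{j+1}-t_j$ for $0<j<h$, and $\Delta_0=\Delta_h=W$. Exchanges preserve $e^t(\mathcal K)$, so
\begin{equation}\label{eq:partial}
|e^s(\mathcal K)+\xi_{t_1}+\dots+\xi_{t_j}|\le\sqrt{m/\Delta_j},\quad0\le j\le h .
\end{equation}

Split the list of times at a largest gap, and continue recursively down to single times. Call the resulting lists, including the whole list, \emph{clusters}. The \emph{isolation} of a cluster is the gap at which its parent was split, or $W$ for the whole list. It is at least every gap inside the cluster, and at most both adjacent gaps. Consider a cluster $\tau_1<\dots<\tau_k$ of isolation $\Delta$. Subtracting two instances of \eqref{eq:partial} gives
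\begin{equation}\label{eq:cluster}
|\xi_{\tau_1}+\dots+\xi_{\tau_j}|\le
\begin{cases}2\sqrt{m/(\tau_{j+1}-\tau_j)},&j<k,\\2\sqrt{m/\Delta},&j=k.\end{cases}
\end{equation}

\emph{Step 3: cancellations are scarce.} Let $H_k=A_km^{N(k)}$, with constants $1=A_0\le A_1\le\dots\le A_r$ chosen below. Suppose that $W>H_r$. Then every cheap component contains a cluster, of some size $k$, with isolation greater than $H_k$. Choose one that is minimal under inclusion.

By minimality, a gap that splits this cluster, or one of its subclusters, into parts of sizes $a\le b$ is at most $H_a$. The shape of the splitting tree therefore determines bounds $\bar\Delta_1,\dots,\bar\Delta_{k-1}$ on the internal gaps. Induction on this tree, using Lemma~\ref{lem:N} and $m\ge1$, gives
\begin{equation}\label{eq:shape}
m^k\prod\nolimits_{j<k}\bar\Delta_j\le A_{k-1}^{k-1}\,m^{N(k)} .
\end{equation}

Fix $k$ and one of the at most $4^k$ shapes. We count all tuples of replacement times in the window that obey these gap bounds and satisfy \eqref{eq:cluster} with $\Delta=H_k$. This count does not depend on the algorithm. Given earlier events and costs, each $\xi_t$ has density at most $D$. Since $\sum_{i=1}^{\lfloor x\rfloor}i^{-1/2}\le2\sqrt x$, the expected count is at most
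\[
W\cdot4D\sqrt{m/H_k}\,\prod_{j<k}8D\sqrt{m\bar\Delta_j}.
\]
By \eqref{eq:shape}, this is at most $W(8D)^k(A_{k-1}^{k-1}/A_k)^{1/2}$.

Choose $A_1,\dots,A_r$ successively so that $(32D)^k(A_{k-1}^{k-1}/A_k)^{1/2}\le c/r$. The expected number of tuples over all sizes and shapes is then at most $cW$. Distinct cheap components give distinct tuples, which contradicts Step 1. Hence $W\le A_rm^{N(r)}$.
\end{proof}

\section{Conclusion}
We determined the order of the optimal dynamical regret for scalar resource allocation with i.i.d.\ costs, inherited states and freely chosen pairs. For fixed $\rho$ and nondegenerate costs, it is $\log^2n$ as soon as exchanges are more frequent than replacements. When they are less frequent, and under the density assumption, it passes through the powers $n^{1/N(r)}$. When $\rho\log n$ is small and $\rho\ge n^{-1+\epsilon}$, RCD attains the optimal order with a layered sampling rule.

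Our bounds do not settle the threshold values of $\rho$. At $\rho=1+1/r$ they place the regret between the two adjacent powers, and at $\rho=1$ between $\log^2n$ and $n^{o(1)}$. The optimal dependence on $\kappa$ is also open. Two further questions are whether the rates for fixed $\rho$ can be achieved without a coordinator, and how they change when exchanges are confined to a sparse graph.

\end{document}
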